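# Clustering and Sharp Bounds in Causal Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under certain conditions, a transit cluster can be replaced by a single vertex without changing which causal effects are identifiable. We determine how far this guarantee extends to sharp bounds on effects that are not identifiable. For a plain transit cluster, the worst-case loss equals a Le Cam-type insufficiency of the emitters, which can be computed by a linear program. Among all clusters that have a parent and a child, transit or not, we characterize those that preserve sharp bounds in every surrounding diagram. Transit clusters obey a dichotomy: either nothing is ever lost, or an arbitrarily short interval can become almost the whole unit interval. A plain transit cluster can always be repaired by representing it by its emitters. Congested transit clusters admit no comparable repair. We construct one with $k$ binary variables, and a single distribution, for which every reduction by clustering and latent projection needs $\Omega(k)$ vertices to give an informative bound.

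## 1. Introduction

Large causal diagrams are often simplified by merging variables. If the merged diagram is acyclic, an effect that is identifiable in it is identifiable in the original diagram (Anand et al., 2023). For the converse, Tikka et al. (2023) introduced transit clusters and gave two conditions, plain and congested, under which the structure inside the cluster should not matter for identification. This work has been extended to several data sources (Tabell et al., 2026a), to the larger class of coherent clusters (Nykänen et al., 2026), and to conduits, which can be listed in polynomial time (Tabell et al., 2026b).

These results concern whether an effect is identifiable. When it is not, the usual next step is to report sharp bounds (Manski, 1990; Balke and Pearl, 1997; Duarte et al., 2024). It is then natural to expect that a cluster which is harmless for identification is harmless for bounds. To our knowledge, this question has not been studied. Guo et al. (2023) consider graph reductions that preserve a different quantity, the efficiency bound of an identified effect. Dawid et al. (2019) study how chains of unconfounded mediators affect bounds on probabilities of causation.

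The expectation fails already for four binary variables. Consider

$$b\to t_1\to t_2\to a,\qquad b\leftrightarrow t_1\leftrightarrow t_2,$$

where $\{t_1,t_2\}$ is a congested transit cluster. Let each variable equal 1 with probability $0.01$. Let $t_1$ be a nearly exact copy of $b$, let $t_2$ be independent of both, and let $a$ be a nearly exact copy of $t_2$. The vertex $b$ is an instrument for the effect of $t_1$ on $t_2$, and the data show that this effect is almost absent. For the distribution specified in Section 6, this gives $p(X_a=1\mid \mathrm{do}(X_b=1))\le 0.05$. After clustering, the sharp bounds contain $[0.01,0.98]$. The effect is nonidentifiable in both diagrams, but only one of them yields a useful conclusion.

Our first contribution is an exact expression for the worst-case loss caused by a plain transit cluster. Our second contribution is a graphical characterization of the clusters that preserve sharp bounds. It applies to all clusters with a parent and a child, so it also limits what coherent clusters, conduits or any future class can guarantee. Our third contribution is a linear lower bound on the size of any informative reduction of a congested transit cluster.

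The proofs use several known ideas. These are the comparison of statistical experiments (Blackwell, 1953; Le Cam, 1964, 1974), the parity models for hedges (Shpitser and Pearl, 2006), the argument behind the instrumental inequality (Pearl, 1995), and constraints arising from independent latent sources (Fritz, 2012).

Section 2 gives the definitions. Section 3 treats plain clusters, and Section 4 treats general clusters. Section 5 presents the lower bound, Section 6 gives illustrations, and Section 7 concludes. All proofs are in Appendix A.

## 2. Clusters and Sharp Bounds

A causal diagram $\mathcal G$ has a set $V$ of observed vertices, directed edges that form no cycle, and bidirected edges. A *model* for $\mathcal G$ has a finite state space for each $X_v$. It has mutually independent unobserved variables: one for each bidirected edge and an error term for each vertex. We call those attached to $v$ the *latents at $v$*. Each $X_v$ is a function of its observed parents and the latents at $v$. As is usual for bounds, a function may ignore some of its arguments. A distribution $p(x_V)$ is *compatible* with $\mathcal G$ if it is strictly positive and is induced by some model.

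A *cluster* is a set $T\subset V$ with $|T|\ge2$ such that merging $T$ into one vertex $t$ gives an acyclic diagram $\mathcal G'$. We set $X_t=X_T$. Primes always denote clustered diagrams.

Outside $T$, we write $P$ for the parents of $T$ and $C$ for its children. A *spouse* is an outside vertex joined to $T$ by a bidirected edge. The *emitters* $E$ are the members of $T$ with a child outside $T$, and $N=T\setminus E$. A cluster is *plain* if it has no spouse. It is *regular* if it is plain and every emitter is a parent of every child.

Following Nykänen et al. (2026), we list only the observed members of a transit cluster. Latents with both children in $T$ are clustered along with $T$. We need two properties from the definition of Tikka et al. (2023):

1. All emitters have the same children outside $T$.
2. All receivers, that is, members with a parent outside the cluster, have the same outside parents, observed or unobserved.

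By the first property, plain transit clusters are regular. By the second, a transit cluster with a spouse has exactly one receiver, because the latent shared with the spouse has only one child in $T$. A transit cluster is *congested* if it lies within one c-component.

**Definition 1 (Sharp bounds).** A *query* is a quantity

$$\psi=\sum_{x_B}\lambda(x_B)\,\mathbb E\big[h(X_A,x_B)\mid \mathrm{do}(x_B)\big],$$

where $A,B\subseteq V\setminus T$ are disjoint, $\lambda$ is a probability distribution, and $h$ takes values in $[0,1]$. For a compatible $p$, the *sharp bounds* $L_{\mathcal G}$ and $U_{\mathcal G}$ are the infimum and supremum of $\psi$ over the models for $\mathcal G$ that induce $p$. We write $I_{\mathcal G}=[L_{\mathcal G},U_{\mathcal G}]$.

Thus $\psi$ is the mean score in an experiment that draws $x_B$ from $\lambda$. This covers the probabilities $p(x_A\mid\mathrm{do}(x_B))$ and, after rescaling, risk differences. Every model for $\mathcal G$ is also a model for $\mathcal G'$, so $I_{\mathcal G}\subseteq I_{\mathcal G'}$.

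**Definition 2 (Bound invariance).** A cluster is *bound invariant* in $\mathcal G$ if $I_{\mathcal G}=I_{\mathcal G'}$ for all state spaces, compatible distributions and queries. It causes *total loss* in $\mathcal G$ if, for every $\varepsilon\in(0,1/2)$, some compatible distribution and query satisfy

$$I_{\mathcal G}\subseteq[0,\varepsilon]\quad\text{and}\quad I_{\mathcal G'}\supseteq[\varepsilon,1-\varepsilon].\tag{1}$$

To prove (1), it suffices to show $U_{\mathcal G}\le\varepsilon$ and $U_{\mathcal G'}\ge1-\varepsilon$.

Being a plain transit cluster depends only on the edges with an endpoint in $T$. To study guarantees of this kind, we call a diagram a *host* of $T$ if $T$ is a cluster in it and these edges are unchanged.

## 3. Plain Transit Clusters

Let $T$ be regular. We write $z$, $e$ and $n$ for values of $X_P$, $X_E$ and $X_N$. The *kernel* of $T$ is $q(e,n\mid z)=p(e,n\mid z)$, and $q(e\mid z)$ is its marginal.

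In $\mathcal G$ the children of $T$ see only $e$, whereas in $\mathcal G'$ they also see $n$. The data may show no dependence on $n$, but they need not exclude such dependence under an intervention. This matters to the extent that $n$ carries additional information about $z$.

**Definition 3 (Insufficiency).** The *insufficiency* of the emitters is

$$\delta(q)=\min_K\max_z\ \frac12\sum_{e,n}\big|q(e,n\mid z)-q(e\mid z)K(n\mid e)\big|,$$

where $K$ ranges over conditional distributions of $n$ given $e$.

This is a version of the insufficiency of Le Cam (1974) in which the law of the statistic is held fixed. It is the value of a linear program. It vanishes exactly when $X_N$ and $X_P$ are independent given $X_E$.

**Theorem 4 (Exact worst-case loss).** *Let $T$ be a regular cluster with a child.*

*(a) In every host $\mathcal G$, for every compatible distribution with kernel $q$ and every query,*

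$$U_{\mathcal G'}-U_{\mathcal G}\le\delta(q)\quad\text{and}\quad L_{\mathcal G}-L_{\mathcal G'}\le\delta(q).$$

*(b) There is a host $\mathcal H$ with the following property. For every kernel $q$ that arises from a compatible distribution, the supremum of $U_{\mathcal H'}-U_{\mathcal H}$ over queries and compatible distributions with kernel $q$ equals $\delta(q)$.*

Next we give a graphical condition for the insufficiency to vanish.

**Definition 5 (Leak).** A *leak* from $\theta\in P$ is a path $\theta,v_0,\dots,v_\ell$ with $\ell\ge0$ that starts with $\theta\to v_0$, ends in $v_\ell\in N$, and on which $v_0,\dots,v_{\ell-1}$ are emitters and colliders.

For example, a plain transit cluster has a leak whenever one of its receivers is not an emitter.

**Lemma 6.** *Let $T$ be regular.*

*(a) If $T$ has no leak, then $\delta(q)=0$ for every compatible distribution.*

*(b) Suppose that $T$ has a leak from $\theta$, and let $X_\theta$ take values in $\mathbb Z_m$. For every $\eta\in(0,1)$ there are equations for $T$, using no outside variable except $X_\theta$, with three properties. The kernel is positive, $q(e\mid z)$ is uniform for every $z$, and a function of $X_T$ equals $X_\theta$ with probability at least $1-\eta$.*

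In a given diagram, a leak matters only if the data leave the children some freedom.

**Definition 7 (Gate).** A *gate* is a pair $(b,W)$ outside $T$ such that $W$ is connected by its bidirected edges, $b\notin W$, and $b$ has both a directed edge into $W$ and a bidirected edge to $W$. It is *active* if $W$ contains a child of $T$.

**Theorem 8.** *Let $T$ be a regular cluster in $\mathcal G$.*

*(a) If there is no leak or no active gate, then $T$ is bound invariant in $\mathcal G$.*

*(b) Suppose that there are a leak from $\theta$ and an active gate $(b,W)$ such that $\theta\notin W\cup\{b\}$ and $\theta$ has no child in $W$. Then $T$ causes total loss in $\mathcal G$.*

In a plain transit cluster, a leak can be started from any parent. Also, an active gate lies within the c-component of a child. The following criterion is therefore immediate.

**Corollary 9.** *Let $T$ be a plain transit cluster. Suppose that some parent of $T$ neither belongs to nor has a child in the c-component of any child of $T$. If there are both a leak and an active gate, then $T$ causes total loss. Otherwise $T$ is bound invariant.*

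The criterion can be checked in polynomial time, since for each $b$ it suffices to let $W$ range over the c-components that remain when $b$ is deleted.

The loss disappears if the representative vertex carries fewer variables.

**Theorem 10 (Representation by emitters).** *Let $T$ be a regular cluster with a child. Set $X_t=X_E$ in $\mathcal G'$ and use the marginal distribution $p(x_{V\setminus N})$. Then every query has the same sharp bounds in $\mathcal G'$ as in $\mathcal G$.*

## 4. Structural Robustness of Sharp Bounds

We now drop all assumptions on the form of the cluster. Call $T$ *full* if each of its members is a child of every vertex in $P$ and a parent of every vertex in $C$.

**Theorem 11 (Characterization).** *Let $T$ be a cluster with a child, and assume that $T$ has a parent or is plain. Then $T$ is bound invariant in every host if and only if it is regular and has no leak.*

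*Otherwise, invariance fails in a host consisting of $T$, its neighbors and at most three further vertices. The loss in this host is total, except possibly when $T$ is full and has a spouse.*

A transit cluster with a parent and a spouse has only one receiver, so it is not full. This gives the dichotomy.

**Corollary 12 (All or nothing).** *Let $T$ be a transit cluster with a parent and a child. If $T$ is plain and has no leak, then it is bound invariant in every host. In every other case it causes total loss in some host.*

In particular, a congested transit cluster with a parent, a child and a spouse is never safe in all hosts.

## 5. A Lower Bound for Congested Clusters

By Theorem 10, one vertex always suffices for a plain transit cluster. One might hope that a few well-chosen vertices suffice for a congested one. For $k\ge2$, let $\mathcal G_k$ be the diagram

$$b\to t_1\to\cdots\to t_k\to a,\qquad b\leftrightarrow t_1\leftrightarrow\cdots\leftrightarrow t_k.$$

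The set $T=\{t_1,\dots,t_k\}$ is a congested transit cluster with one receiver and one emitter. We allow any combination of the two simplifications compared by Tikka et al. (2023), clustering and latent projection. The variables that are kept must be grouped consecutively, since otherwise a cycle is created.

**Definition 13 (Reduction).** A *reduction of size $j$* consists of nonempty sets $D_1,\dots,D_j\subseteq\{1,\dots,k\}$ with $\max D_l<\min D_{l+1}$. Its diagram $\mathcal R$ is

$$b\to y_1\to\cdots\to y_j\to a,\qquad b\leftrightarrow y_1\leftrightarrow\cdots\leftrightarrow y_j,$$

with the additional edge $y_j\leftrightarrow a$ if $t_k$ is not kept. The vertex $y_l$ carries $(X_{t_i})_{i\in D_l}$, and $y_0=b$. Bounds in $\mathcal R$ are computed from the corresponding marginal of $p$.

**Theorem 14 (Incompressibility).** *Let all variables of $\mathcal G_k$ be binary, let $\psi=p(X_a=1\mid\mathrm{do}(X_b=1))$, and let $\varepsilon\in(0,1/2)$.*

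*(a) For every reduction $\mathcal R$ of size less than $k$, some compatible distribution satisfies $I_{\mathcal G_k}\subseteq[0,\varepsilon]$ and $I_{\mathcal R}\supseteq[\varepsilon,1-\varepsilon]$.*

*(b) If $1\le j\le \varepsilon k/(9\ln(2/\varepsilon))$, then a single compatible distribution satisfies these inclusions simultaneously for all reductions of size at most $j$.*

By part (a), not even one vertex can be saved if the reduction is chosen from the diagram alone. By part (b), a linear number of vertices is needed even if the reduction is chosen after seeing the distribution. The distribution in (b) is a stationary two-state Markov chain.

## 6. Illustrations

### 6.1 A congested cluster

The example of the introduction is $\mathcal G_2$ with the distribution used in the proof of Theorem 14(a), with $\eta=0.01$. Each of $b$ and $t_2$ is a fresh Bernoulli$(0.01)$ draw. Each of $t_1$ and $a$ copies its parent with probability $0.99$ and is otherwise a fresh draw.

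### 6.2 A plain cluster with moderate noise

Consider $\theta\to t_1\to t_2\to c$ with $T=\{t_1,t_2\}$. Let $\theta$, $t_1$ and $t_2$ be binary, and let $t_1$ and $t_2$ flip their parents with probabilities $\alpha,\beta\in(0,1/2)$. Put $s=(1-\alpha)(1-\beta)+\alpha\beta$. By convexity and symmetry, we may assume that $K$ returns $n=e$ with a constant probability $\kappa$. Hence

$$\delta(q)=\min_\kappa\big\{|(1-\alpha)(1-\beta)-s\kappa|+|\alpha(1-\beta)-(1-s)\kappa|\big\}=\frac{\beta(1-\beta)(1-2\alpha)}{s}.$$

For $\alpha=0.1$ and $\beta=0.2$, clustering can raise an upper bound by about $0.17$, and by no more. The loss is thus not confined to extreme kernels.

## 7. Discussion

We have shown that preserving sharp bounds is much more demanding than preserving identifiability. Bounds from a clustered diagram remain valid, but their sharpness depends on the structure inside the cluster. For plain transit clusters, the dependence is measured by one number and is removed by retaining only the emitters. For congested transit clusters, internal vertices act as instruments for one another, and their contributions accumulate.

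Three questions remain open. Theorem 11 does not cover clusters that have a spouse but no observed parent. For a fixed diagram, Theorem 8 leaves open some cases in which the parents of the cluster bypass it. Finally, Theorem 14 concerns clustering and projection, and it does not exclude summaries built from arbitrary functions of $X_T$.

## Appendix A. Proofs

A *noisy copy* of a variable equals it with probability $1-\eta$ and is otherwise uniform. In the constructions, variables that are not specified are independent uniform bits.

For a set $W_0$ of neighbors of $T$, let $\mathcal H(W_0)$ be the following host. It contains $T$, its neighbors and the edges with an endpoint in $T$. It also has two new vertices $a$ and $b$, with edges $b\to a$, $b\leftrightarrow a$, and $a\leftrightarrow w$ for each $w\in W_0$. Then $(b,W_0\cup\{a\})$ is a gate.

### A.1 Two auxiliary lemmas

Let $T$ be plain. The latents at $T$ are disjoint from the other latents, and no vertex of $P$ is a descendant of $T$. In every model that induces $p$, the equations of $T$ therefore have kernel $q$. The joint law under $\mathrm{do}(x_B)$ is

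$$q(x_T\mid x_P)\,R_{x_B}(x_{V\setminus T}\mid x_T),\tag{2}$$

where $R_{x_B}(\cdot\mid x_T)$ is the law of $X_{V\setminus T}$ under $\mathrm{do}(x_B,x_T)$. For $B=\emptyset$ we have $R=p/q$, which is determined by $p$.

**Lemma 15 (Substitution).** *Let $T$ be regular. Let $\mathcal M_0$ and $\mathcal M'$ be models for $\mathcal G$ and $\mathcal G'$ that induce $p$, and let $\nu$ map values of $X_E$ to values of $X_N$. Define $\mathcal M_\nu$ by taking the equations and latents of $T$ from $\mathcal M_0$ and the rest from $\mathcal M'$, with the argument $n$ replaced by $\nu(e)$. Then $\mathcal M_\nu$ is a model for $\mathcal G$ that induces $p$.*

*Proof.* Every emitter is a parent of every child, so the equations respect $\mathcal G$. The factor $R=p/q$ is the same in $\mathcal M_0$ and $\mathcal M'$, and in $\mathcal M_0$ it does not depend on $n$. Substituting $\nu(e)$ for $n$ therefore leaves it unchanged. ∎

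**Lemma 16 (Masking).** *Let $(b,W)$ be a gate. Suppose that the equations outside $W\cup\{b\}$ are given and do not use $X_W$ or $X_b$. For $w\in W$, let the "message" $Y_w\in\mathbb Z_m$ be a function of the latents at $w$ and of the parents of $w$ outside $W\cup\{b\}$. Then there are equations for $W\cup\{b\}$ such that:*

1. *Without intervention, $X_b$ is Bernoulli$(\eta)$ and each $X_w$ is uniform on $\mathbb Z_m$. These variables are independent of each other and of all other observed variables.*
2. *Under any intervention that sets $X_b=1$ and does not involve $W$, we have $\sum_wX_w=\sum_wY_w$ with probability at least $1-\eta$.*

*Proof.* All randomness introduced here is fresh. Put a uniform element of $\mathbb Z_m$ on each edge of a bidirected spanning tree of $W$. Start from $X_w=Y_w$, and add each such element at one endpoint and subtract it at the other. The added vector is uniform on the vectors with sum zero.

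Let $b\to w_1$ and $b\leftrightarrow w_2$ with $w_1,w_2\in W$, possibly equal. Put a Bernoulli$(\eta)$ variable $\xi$ on the latter edge and set $X_b=\xi$. Let $w_1$ add private uniform noise when $X_b=0$, and let $w_2$ add private uniform noise when $\xi=1$.

Without intervention, exactly one noise term is added. The total added vector is then uniform on $\mathbb Z_m^W$ for either value of $\xi$, which gives the first claim. If $X_b$ is set to 1 and $\xi=0$, no noise is added, which gives the second. ∎

Unspecified messages are zero. The lemma may also be applied to one coordinate of a vertex, with the other coordinate counted among the given variables. By the first claim, the same distribution is induced if $W\cup\{b\}$ is generated from private noise alone. This is why the distributions built below in clustered diagrams are compatible with the original diagrams.

### A.2 Plain clusters

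**Proof of Theorem 4.** (a) Let $\mathcal M'$ be a model for $\mathcal G'$ that induces $p$. Using its factors in (2), put

$$F(z,e,n)=\sum_{x_B}\lambda(x_B)\sum_{x_{V\setminus T}:\,x_P=z}h(x_A,x_B)\,R_{x_B}(x_{V\setminus T}\mid e,n).$$

Let $\pi$ be the law of $X_P$ in the experiment. It is unaffected by an intervention on $T$, so $0\le F(z,e,n)\le\pi(z)$. Moreover,

$$\psi(\mathcal M')=\sum_{z,e,n}q(e,n\mid z)F(z,e,n),\qquad \psi(\mathcal M_\nu)=\sum_{z,e}q(e\mid z)F(z,e,\nu(e)).$$

Let $K$ attain $\delta(q)$, and draw each $\nu(e)$ from $K(\cdot\mid e)$. Then

$$|\psi(\mathcal M')-\mathbb E_\nu\psi(\mathcal M_\nu)|\le\sum_z\pi(z)\,\delta(q)=\delta(q).$$

By Lemma 15, the average $\mathbb E_\nu\psi(\mathcal M_\nu)$ lies in $I_{\mathcal G}$. This proves both inequalities.

(b) Fix $c\in C$ and let $\mathcal H=\mathcal H(\{c\})$. We may assume $\delta(q)>0$. We have

$$\delta(q)=\min_K\max_{\lambda,g}\sum_{z,e,n}\lambda(z)g(z,e,n)\big[q(e,n\mid z)-q(e\mid z)K(n\mid e)\big],$$

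where $\lambda$ is a distribution and $0\le g\le1$. The products $\lambda g$ form a polytope. By the minimax theorem, one pair $(\lambda,g)$ makes the sum at least $\delta(q)$ for every $K$.

Identify the state space of $X_N$ with $\mathbb Z_m$. Let $X_P$ be uniform and let $T$ have kernel $q$. Let $X_c=(X_c^\circ,X_c^*)$, where $X_c^\circ$ is a noisy copy of $X_E$. In $\mathcal H'$, apply Lemma 16 to $X_c^*$ and $X_a$ with message $Y_c=X_N$.

The query draws $z$ from $\lambda$, sets $X_P=z$ and $X_b=1$, and has score $g(z,X_c^\circ,X_c^*+X_a)$. The constructed model gives

$$U_{\mathcal H'}\ge\sum\lambda(z)g(z,e,n)q(e,n\mid z)-2\eta.$$

Now take any model for $\mathcal H$ that induces the same distribution. In the experiment, $X_c$ and $X_a$ are functions of $X_E$ and the latents at $c$ and $a$. These latents are independent of $(z,X_E)$. Hence $X_c^*+X_a$ has a conditional law $K(\cdot\mid e)$ that does not depend on $z$. The conditional law of $X_c$ given $X_E$ is the observed one, so $X_c^\circ\ne X_E$ with probability at most $\eta$. Thus

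$$\psi\le\sum\lambda(z)g(z,e,n)q(e\mid z)K(n\mid e)+\eta.$$

It follows that $U_{\mathcal H'}-U_{\mathcal H}\ge\delta(q)-3\eta$, and $\eta$ is arbitrary. ∎

**Proof of Lemma 6.** (a) Let $S$ be the union of those c-components of $\mathcal G[E]$ that contain a child of $P$. Since there is no leak, all children of $P$ in $T$ belong to $S$, and no vertex of $N$ has a directed or bidirected edge into $S$. The latents at $S$ and at $T\setminus S$ are therefore disjoint. This gives $q(e,n\mid z)=f_1(e,z)f_2(e,n)$, where the factors come from the equations of $S$ and $T\setminus S$. Hence $q(n\mid e,z)$ does not depend on $z$.

(b) Let $\xi_0$ be a noisy copy of $X_\theta$, made at $v_0$. Let $\xi_1,\dots,\xi_\ell$ be independent and uniform on $\mathbb Z_m$, with $\xi_i$ placed on the edge between $v_{i-1}$ and $v_i$. Set

$$X_{v_i}=\xi_i-\xi_{i+1}\quad(i<\ell),\qquad X_{v_\ell}=\xi_\ell.$$

All these edges are bidirected, except possibly the last. If that edge is $v_{\ell-1}\leftarrow v_\ell$, then $\xi_\ell$ is generated at $v_\ell$ and read from $X_{v_\ell}$.

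The kernel is positive and $\sum_iX_{v_i}=\xi_0$. Given $\xi_0$, the vector $(X_{v_0},\dots,X_{v_{\ell-1}})$ is uniform. ∎

**Proof of Theorem 8.** (a) If there is no leak, apply Lemma 6(a) and Theorem 4(a).

Suppose that there is no active gate. Write $Q[W]$ for the law of $X_W$ when all other vertices are intervened on. We use the following result (Tian and Pearl, 2002; Shpitser and Pearl, 2006). If $W$ is connected by bidirected edges, then $Q[W]$ is identifiable unless there is a set $F\supsetneq W$, connected by bidirected edges, in which every vertex has a directed path to $W$ within $F$.

Suppose that such an $F$ exists in $\mathcal G'$ for a set $W$ that contains a child of $T$. Then $t\notin F$, as $T$ is plain. Some $b\in F\setminus W$ has a directed edge into $W$. Let $W_1$ be the c-component of $\mathcal G'[F\setminus\{b\}]$ that contains $W$. Since $F$ is connected, $b$ has a bidirected edge to $W_1$. Thus $(b,W_1)$ is an active gate, a contradiction.

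Now compare $\mathcal M'$ with $\mathcal M_\nu$ for any $\nu$. Both are models for $\mathcal G'$ that induce $p$. The law under $\mathrm{do}(x_B)$ is $q\prod_WQ[W]$, where $W$ ranges over the c-components of $\mathcal G[V\setminus(T\cup B)]$. If $W$ contains a child of $T$, its factor is identifiable. If not, its equations are the same in both models. Hence $\psi(\mathcal M')=\psi(\mathcal M_\nu)\in I_{\mathcal G}$.

(b) Let $X_\theta$ be uniform on $\mathbb Z_m$, and take the equations of Lemma 6(b) for $T$. In $\mathcal G'$, apply Lemma 16, letting a child in $W$ send the function of $X_T$ that estimates $X_\theta$.

The query draws $x_\theta$ uniformly, sets $X_b=1$, and sets all other vertices outside $T\cup W$ to zero. Its score is the indicator of $\sum_wX_w=x_\theta$. Then $U_{\mathcal G'}\ge1-2\eta$.

Take any model for $\mathcal G$ that induces the same distribution. Since $q(e\mid z)$ is uniform for every $z$, the vector $X_E$ is independent of $x_\theta$ and the latents outside $T$, jointly. Since $\theta$ has no child in $W$, the vector $X_W$ is a function of $X_E$ and the latents at $W$. It is therefore independent of $x_\theta$, and $\psi=1/m$. Take $m$ large and $\eta$ small. ∎

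**Proof of Theorem 10.** A model for $\mathcal G$ gives a model for $\mathcal G'$ with $X_t=X_E$ and the same value of $\psi$.

Conversely, take a model for $\mathcal G'$ that induces $p(x_{V\setminus N})$. Replace the equation of $t$ by the equations of $T$ from a model $\mathcal M_0$ for $\mathcal G$ that induces $p$. The outside factor in (2) is $p(x_{V\setminus N})/q(e\mid z)$, as it is in $\mathcal M_0$. The new model therefore induces $p$. The kernel $q(e\mid z)$ and the outside equations are unchanged, so $\psi$ is unchanged. ∎

### A.3 General clusters

**Proof of Theorem 11.** Sufficiency is Theorem 8(a). For necessity we distinguish four cases.

**Case 1: $T$ is plain but not regular.** Some $v\in T$ is a parent of a child $c_1$ but not of a child $c$. Use $\mathcal H=\mathcal H(\{c\})$. Let $X_v$ be uniform on $\mathbb Z_m$ and let $X_{c_1}$ be a noisy copy of it. In $\mathcal H'$, apply Lemma 16 with $Y_c=X_v$. The query sets $X_b=1$ and scores the event $X_c+X_a=X_{c_1}$. Then $U_{\mathcal H'}\ge1-2\eta$.

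In a model for $\mathcal H$, the sum $X_c+X_a$ is a function of $X_{T\setminus\{v\}}$ and the latents at $c$ and $a$. The pair $(X_T,X_{c_1})$ has its observed law and is independent of these latents. Under that law, $X_{c_1}$ is uniform and independent of $X_{T\setminus\{v\}}$. Hence $\psi=1/m$, and the loss is total.

**Case 2: $T$ is regular and has a leak.** Apply Theorem 8(b) in $\mathcal H(\{c\})$ for any child $c$.

**Case 3: $T$ has a parent and a spouse but is not full.** We choose $\theta\in P$, $v\in T$ and $c\in C$ below. The variables $X_\theta$ and $X_v$ take values in $\mathbb Z_m$, the variable $X_\theta$ is uniform, and the other members of $T$ are bits.

Suppose first that some $v$ is not a child of some $\theta$. Let $c$ be any child and $s$ a spouse. In the clustered diagram, put a uniform $u\in\mathbb Z_m$ on $t\leftrightarrow s$.

- If $s\ne\theta$, use $\mathcal H(\{c,s\})$. Set $X_v=X_\theta+u$, $Y_c=X_v$ and $Y_s=-u$. If $s=c$, add these two messages.
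- If $s=\theta$, use $\mathcal H(\{c\})$. Set $X_\theta=u$ and $Y_c=X_v$. Let $X_v=X_\theta$ when $X_\theta\ne u$, and let $X_v$ be a fresh uniform draw otherwise.

After Lemma 16 is applied, all observed variables are independent, so the distribution is compatible with the host.

If there is no such pair $(\theta,v)$, then some $v$ is not a parent of some child $c$. Take any parent $\theta$ and use $\mathcal H(\{c\})$. Let $X_v$ be a noisy copy of $X_\theta$, and apply Lemma 16 with $Y_c=X_v$.

In each situation, write $\mathcal H$ for the host and $(b,W)$ for its gate. The query draws $x_\theta$ uniformly, sets $X_b=1$, and scores the event $\sum_wX_w=x_\theta$. Then $U_{\mathcal H'}\ge1-2\eta-1/m$.

In $\mathcal H$, every directed path from $\theta$ to $W$ meets $T\setminus\{v\}$. For fixed latents, $X_W$ is thus determined by $|T|-1$ bits. The sum can then be correct for at most $2^{|T|-1}$ values of $x_\theta$. Hence $U_{\mathcal H}\le2^{|T|-1}/m$, and the loss is total.

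**Case 4: $T$ has a parent and a spouse and is full.** Fix distinct $v_0,v_1\in T$ and a child $c$. A parent $\theta$ is chosen below, and all variables in $T\cup P$ are binary.

Given a model for the host, let $Z_{i,x}$ be the event that the equation of $v_i$ returns 0 when $X_\theta=x$ and all its other observed parents are 0. This event depends only on the latents at $v_i$. Let $u^*$ be the latent on $v_0\leftrightarrow v_1$, or a constant if there is no such edge. It is the only latent shared by $v_0$ and $v_1$.

*Case 4a: every spouse is a parent.* Let $\theta$ be a spouse. The host $\mathcal H$ consists of $T$, its neighbors and the edges at $T$. Let $X_\theta$ be uniform, and let the other variables in $T\cup P$ be independent Bernoulli$(\eta)$. Let $X_c$ be a noisy copy of $X_T$.

Write $\mathbf e_x$ for the value of $X_T$ with a single 1, at $v_x$. The query draws $x_\theta$ uniformly, sets the other parents to 0, and scores the event $X_c=\mathbf e_{x_\theta}$.

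In $\mathcal H'$, let $X_\theta=u$ for a uniform bit $u$ on $\theta\leftrightarrow t$. Let $t$ return independent Bernoulli$(\eta)$ bits if $X_\theta=u$, and $\mathbf e_{X_\theta}$ otherwise. This gives $U_{\mathcal H'}\ge(1-\eta)/2$.

Now take a model for $\mathcal H$, and let $A_x$ be the complement of $Z_{x,x}$. The child $c$ has no bidirected edge, so it copies $X_T$ as it does in the data. Therefore

$$\psi\le\tfrac12\big(\Pr(A_0)+\Pr(A_1)\big)+\eta.$$

Let $D$ be the event that, without intervention, some variable in $(T\cup P)\setminus\{\theta\}$ is nonzero. Then $\Pr(D)=O(\eta)$ and $A_x\cap\{X_\theta=x\}\subseteq D$.

Condition on $u^*$, and write $\alpha_x$ and $\beta$ for the conditional probabilities of $A_x$ and $D$. The events $A_0$ and $A_1$ are conditionally independent, and $X_\theta$ is still uniform. Hence $\alpha_0\alpha_1\le\beta$ and $\alpha_x\le\frac12+\beta$. This gives $\alpha_0+\alpha_1\le\frac12+\beta+\sqrt\beta$. Taking expectations, $U_{\mathcal H}\le\frac14+O(\sqrt\eta)$, which is less than $U_{\mathcal H'}$ for small $\eta$.

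*Case 4b: some spouse $s$ is not a parent.* Let $\theta$ be any parent. Let $\mathcal H$ be $\mathcal H(\{s\})$ with one further vertex $d$ and the edge $d\to\theta$.

Let $X_d$ be a uniform bit and $X_\theta$ a noisy copy of it. Let $X_{v_0}$ and $X_{v_1}$ be independent of these and of each other, each equal to 0 with probability $1/\sqrt2$. The remaining variables in $T\cup P$ are independent Bernoulli$(\eta)$. Let $J$ be the indicator of $X_{v_0}=X_{v_1}=0$, so that $J$ is a uniform bit. Give $c$ a coordinate $X_c^\circ$ that is a noisy copy of $J$. Give $s$ a masked bit $X_s^*$, which is a separate coordinate if $s=c$.

In $\mathcal H'$, put a uniform bit $u$ on $t\leftrightarrow s$. Let $t$ set $J=\mathbf 1\{X_\theta=u\}$ and draw $(X_{v_0},X_{v_1})$ from its conditional law given $J$. Apply Lemma 16 with $m=2$ and $Y_s=u$. This induces the stated distribution.

The query sets $X_b=1$ and scores the event $X_c^\circ=\mathbf 1\{Y=X_d\}$, where $Y=X_s^*+X_a$ modulo 2. Then $U_{\mathcal H'}\ge1-3\eta$.

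It remains to exclude a sequence of models for $\mathcal H$ with $\eta\to0$ and $\psi\to1$. Suppose that one exists. Write $A\approx A'$ if the symmetric difference of the two events has probability $o(1)$.

The intervention changes only $X_b$ and $X_a$. The bit $Y$ is a function of $X_T$ and the latents at $s$ and $a$. Let $Y_0$ be its value when $X_T$ is replaced by 0. Then $Y_0$ involves neither $u^*$ nor the error term of $d$.

With probability $1-o(1)$, the score is 1, $X_\theta=X_d$, $X_c^\circ=J$, and all variables in $(T\cup P)\setminus\{\theta,v_0,v_1\}$ are zero. On this event, $J=1$ implies $Y_0=X_d$. Also on this event, $J=1$ holds exactly when $Z_{0,X_d}\cap Z_{1,X_d}$ occurs.

The events $\{J=1\}$ and $\{Y_0=X_d\}$ both have probability $1/2$, so $\{J=1\}\approx\{Y_0=X_d\}$. Conditioning on $X_d=x$ gives

$$Z_{0,x}\cap Z_{1,x}\approx\{Y_0=x\},\qquad \Pr(Y_0=x)\to\tfrac12\qquad(x=0,1).\tag{3}$$

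By averaging, we can fix a value of $u^*$ for which the first relation in (3) still holds for both $x$. Let $\bar Z_{i,x}$ be the events with this value substituted. The events with $i=0$ are independent of those with $i=1$. Since $\{Y_0=0\}$ and $\{Y_0=1\}$ are disjoint,

$$\Pr(\bar Z_{0,0}\cap\bar Z_{0,1})\,\Pr(\bar Z_{1,0}\cap\bar Z_{1,1})=o(1).$$

By symmetry and after passing to a subsequence, the first factor is $o(1)$. Each $\bar Z_{0,x}$ contains $\{Y_0=x\}$ up to probability $o(1)$, so $\bar Z_{0,x}\approx\{Y_0=x\}$.

The original event $Z_{1,x}$ is independent of $\bar Z_{0,x}$. By (3),

$$\Pr(\bar Z_{0,x})\big(1-\Pr(Z_{1,x})\big)=\Pr(\bar Z_{0,x}\setminus Z_{1,x})=o(1).$$

Thus $\Pr(Z_{1,x})\to1$ for both $x$. The observation $(X_{v_0},X_{v_1})=(0,1)$ then has probability $o(1)$. But its probability is $(1-1/\sqrt2)/\sqrt2$, a contradiction. Hence $U_{\mathcal H}<U_{\mathcal H'}$ for small $\eta$. ∎

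### A.4 The lower bound

**Proof of Theorem 14.** Write $X_0=X_b$, $X_i=X_{t_i}$ and $X_{k+1}=X_a$. Fix $\eta\in(0,1)$ and $\kappa_1,\dots,\kappa_{k+1}\in[0,1)$. Let $X_0$ be Bernoulli$(\eta)$. Let $X_i$ copy $X_{i-1}$ with probability $\kappa_i$ and be a fresh Bernoulli$(\eta)$ draw otherwise. This distribution $p$ is compatible with $\mathcal G_k$, and every $X_i$ is Bernoulli$(\eta)$.

*An upper bound in $\mathcal G_k$.* Take any model that induces $p$. For fixed latents at $t_i$, the equation of $t_i$ is a function $F_i:\{0,1\}\to\{0,1\}$. For $2\le i\le k$, the random function $F_i$ is independent of $X_{i-2}$, because they depend on disjoint latents. Hence

$$\Pr(F_i(x)=0)\ge p(X_{i-1}=x,\,X_i=0\mid X_{i-2}=x).$$

The right side is at least $1-2\eta$ for $x=0$, and at least $\kappa_{i-1}(1-\kappa_i)-\eta$ for $x=1$. Therefore

$$\Pr(F_i\equiv0)\ge\kappa_{i-1}(1-\kappa_i)-3\eta.\tag{4}$$

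If some $F_i$ is constant, the intervention on $b$ does not change $X_a$. Thus

$$\psi\le\eta+\Pr(\text{no }F_i\text{ is constant}).\tag{5}$$

The functions $F_2,F_4,\dots$ depend on disjoint latents, so they are mutually independent.

*A lower bound in a reduction.* Consider a reduction of size $j'$. Every model for $\mathcal G_k$ gives a model for $\mathcal R$, so $I_{\mathcal G_k}\subseteq I_{\mathcal R}$.

If $t_k$ is kept, put $r=j'$. Otherwise put $r=j'+1$ and $D_r=\{k+1\}$. Let $Y_0=X_0$ and $Y_l=X_{D_l}$. In $\mathcal R$, consecutive members of $Y_0,\dots,Y_r$ are joined by both a directed and a bidirected edge.

Under $p$ these variables form a Markov chain. Put $\sigma_l=\kappa_{\min D_l}$. The first coordinate of $Y_l$ is a fresh draw with probability $1-\sigma_l$, so

$$p(y_l\mid y_0,\dots,y_{l-1})=(1-\sigma_l)\mu_l(y_l)+\sigma_lK_l(y_l\mid y_{l-1})$$

for a distribution $\mu_l$ and a conditional distribution $K_l$.

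For $1\le l\le r$, draw independently $\rho_l\sim\text{Bernoulli}(1-\sigma_l)$ and $\xi_l\sim\mu_l$. Let $\rho_0=1$ and $Y_0=\xi_0\sim\text{Bernoulli}(\eta)$. For $l<r$, place $(\rho_l,\xi_l)$ on the bidirected edge between $Y_l$ and $Y_{l+1}$. The pair $(\rho_r,\xi_r)$ is private to $Y_r$.

Call $l\ge1$ *alerted* if $\rho_{l-1}=1$ and $Y_{l-1}\ne\xi_{l-1}$. Define the equations as follows.

- If $l$ is not alerted, then $Y_l=\xi_l$ when $\rho_l=1$, and $Y_l$ is drawn from $K_l(\cdot\mid Y_{l-1})$ when $\rho_l=0$.
- If $l<r$ is alerted, then $Y_l$ takes a value different from $\xi_l$.
- If $r$ is alerted, then all coordinates of $Y_r$ equal 1.

If $t_k$ is kept, generate $X_a$ from $X_k$ as in $p$.

By induction, no index is alerted without intervention, so this model induces the required marginal of $p$. Under $\mathrm{do}(X_b=1)$, every index is alerted when $\xi_0=0$ and $\rho_1=\dots=\rho_{r-1}=1$. Hence

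$$U_{\mathcal R}\ge(1-\eta)\,\tau\prod_{l=1}^{r-1}(1-\sigma_l),\tag{6}$$

where $\tau=\kappa_{k+1}$ if $t_k$ is kept and $\tau=1$ otherwise.

*Part (a).* Take $\eta=\varepsilon/5$. If $t_k$ is not kept, set all $\kappa_i=0$. In $\mathcal G_k$ the vertex $a$ has no bidirected edge, so $\psi=\eta$. By (6), $U_{\mathcal R}\ge1-\eta$.

If $t_k$ is kept, then $r-1\le k-2$. Choose $i\in\{1,\dots,k-1\}$ different from $\min D_1,\dots,\min D_{r-1}$. Set $\kappa_i=\kappa_{k+1}=1-\eta$, and set the other parameters to zero. By (4) for $F_{i+1}$ and by (5), $U_{\mathcal G_k}\le5\eta$. By (6), $U_{\mathcal R}\ge(1-\eta)^2\ge1-\varepsilon$.

*Part (b).* Set $\kappa_1=\dots=\kappa_k=\kappa=\varepsilon/(2j)$, $\eta=\kappa/12$ and $\kappa_{k+1}=1-\eta$. Since $\kappa\le1/4$, the right side of (4) is at least $\kappa/2$. The assumption on $j$ gives $k-1\ge(8j/\varepsilon)\ln(2/\varepsilon)$. By (5) and independence,

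$$U_{\mathcal G_k}\le\eta+(1-\kappa/2)^{\lfloor k/2\rfloor}\le\eta+e^{-\kappa(k-1)/4}\le\varepsilon.$$

For every reduction of size at most $j$, we have $r-1\le j$. By (6),

$$U_{\mathcal R}\ge(1-\eta)^2(1-\kappa)^j\ge1-2\eta-j\kappa\ge1-\varepsilon.\qquad∎$$
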